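# How many vehicles does drift-plus-penalty dispatching waste? Sharp large-penalty guarantees for closed fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum drift plus penalty (MDPP) dispatching sends an idle vehicle to a head-of-line customer once the customer's waiting time reaches $V$ times the pickup time. It uses neither demand rates nor destinations. Its existing analysis does not account for the fact that, in a closed fleet, each pickup consumes capacity and each assignment decides where a vehicle reappears. We ask how many vehicles the rule actually needs.

We consider a fixed finite network with Poisson demand, fixed pickup times and bounded ride times. The state in which a trip leaves a vehicle depends only on the request, and the trip pattern satisfies a connectivity condition. Let $N^*$ be the fluid fleet requirement, and let $\delta$ be the dimension of the set of optimal dual prices for empty-vehicle transport. For large $V$ we prove that (i) the stability threshold is $N^*+(\delta+o(1))/V$ vehicles, uniformly in the fleet size and the demand volume, (ii) the scaled differences of head-of-line arrival times become uniformly distributed over the optimal prices, and (iii) at loads bounded away from one, the mean waiting time divided by $V$ converges to an explicit average over those prices. Statements (ii) and (iii) require that $V$ times the demand per vehicle be large. In a balanced network of $m$ zones, the rule wastes asymptotically $(m-1)/V$ vehicles.

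## 1. Introduction

A shared automated fleet spends part of its time driving empty. Some empty travel is unavoidable, because trips do not end where new trips begin. The minimum is the value of a transport problem, which determines a fluid fleet requirement $N^*$ (Pavone et al., 2012; Treleaven et al., 2013). Kang and Levin (2021) and Robbennolt and Levin (2023) design optimization-based dispatchers that attain the maximal stability region. Kanoria and Qian (2019) obtain near-optimal payoffs in closed networks without knowledge of demand rates, in a model where unserved requests are lost.

Li et al. (2021) propose a simpler dispatcher, derived from the drift-plus-penalty method of Neely (2010, 2013). Their MDPP rule compares head-of-line (HOL) waiting times with $V$ times the pickup times, and it never rebalances. They state an $O(1/V)$ bound on excess dispatch cost and an $O(V)$ bound on waiting. They also state stability for every $V$ throughout the maximal throughput region. Their proof compares MDPP with a randomized policy acting on the same available vehicles, so it treats vehicle supply as unaffected by earlier assignments. They close by asking for guidance on choosing $V$.

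Related rules have been studied with exogenous supply. Ding et al. (2021) develop a fluid model for indices that add a waiting score to a matching score. Huang and Neely (2011) show that drift-plus-penalty backlogs concentrate near a unique Lagrange multiplier. Ashlagi et al. (2022) interpret waiting times as prices, bound the allocative loss by the size of the price adjustments, and identify markets in which it is exponentially small. We borrow the interpretation of waiting times as dual variables from this literature.

These results do not say whether MDPP approaches the capacity of a closed fleet, or how fast. We show that, under the assumptions of Sec. 2, it does, and that the leading constant in the loss is an integer. It is the dimension $\delta$ of the set of optimal prices. This constant does not depend on the fleet size, the demand volume or the ride times. We also find the exact constant in the $O(V)$ waiting bound. When $\delta\ge1$, it follows that no fixed large $V$ stabilizes the whole throughput region.

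The proof rests on a cancellation. One matrix describes both how an empty trip changes the waiting times and how random demand perturbs them. This is the skew-symmetry structure of Harrison and Williams (1987) and Williams (1987). Our polytope need not be simple, so we prove the required uniqueness statement directly. As in Braverman et al. (2017), we pass to the limit in the stationary equations rather than in the sample paths.

Sec. 2 sets up the closed-fleet model. Sec. 3 states and proves the guarantees. Sec. 4 gives examples, and Sec. 5 discusses limitations.

## 2. Methodology

### 2.1. Network construction

There are finitely many customer nodes $c$ and vehicle nodes $v$. A vehicle node is a state in which a vehicle can be released, such as a zone or a zone with a charge level. The dispatch time from $v$ to $c$, including any charging, is a constant $C_{vc}\ge0$. The fleet has $N\ge1$ vehicles, and customers do not abandon. We assume the following.

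- **(A1)** Customers arrive at the nodes in independent Poisson streams of rates $\Lambda\lambda_c>0$, where $\sum_c\lambda_c=1$.
- **(A2)** Each customer carries a pair consisting of a bounded ride time and the node at which the vehicle is released. The pairs are independent of one another and of the arrivals, with a law depending only on $c$. The mean ride time is $\tau_c>0$, and the release node is $v$ with probability $P_{cv}$.
- **(A3)** The bipartite graph on all nodes with edges $\{(c,v):P_{cv}>0\}$ is connected.

Assumption (A3) holds, for example, if every vehicle node is a possible destination and one of them can be reached from every customer node. Put
$$\mu_v=\sum_c\lambda_cP_{cv}>0,\qquad \tau=\sum_c\lambda_c\tau_c,$$
and let $b$ bound the sum of a dispatch time and a ride time.

By *the network* we mean all these data except $\Lambda$ and $N$. The letter $K$ denotes positive constants that may change from line to line. They may depend on the network, on test functions and on fixed tolerances, but never on $N$, $\Lambda$ or $V$.

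### 2.2. Queuing dynamics

Let $H_c$ be the HOL waiting time at a nonempty node $c$. Under continuous-time MDPP, an idle vehicle at $v$ is assigned as soon as $\max_c(H_c-VC_{vc})\ge0$, and it serves a maximizing node. Ties are broken without using arrivals behind the HOL customers or the trips of unassigned customers. The system starts empty, with all vehicles idle.

Multiply all clock readings by $\Lambda$, and write $\alpha=\Lambda V$. Number the assignments $k=0,1,\dots$. Just before assignment $k$, let $h_c(k)$ be the arrival time of the earliest unassigned customer of node $c$. This time lies in the future if the queue is empty. Define
$$s_v(k)=\min_c\{h_c(k)+\alpha C_{vc}\}.$$

Let $\rho_i(k)$ be the time at which vehicle $i$ completes its latest trip, with $\rho_i(0)=0$. We regard the vehicle as being at the release node $v(i)$ of that trip, even while it is still travelling. An idle vehicle at $v$ has an eligible customer from time $s_v$ onward. Hence assignment $k$ occurs at time
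$$t_k=\min_i\max\{\rho_i(k),\,s_{v(i)}(k)\},\tag{1}$$
and $t_k$ is nondecreasing in $k$. The selected vehicle, at node $v_k$, serves
$$c_k\in\arg\min_c\{h_c(k)+\alpha C_{v_kc}\}.\tag{2}$$
The state is then updated by
$$h_c(k+1)=h_c(k)+\mathbf 1\{c=c_k\}E_k/\lambda_c,\qquad v(i)\leftarrow v_k',\tag{3}$$
and $\rho_i(k+1)=t_k+\Lambda(C_{v_kc_k}+R_k)$.

Let $\mathcal F_k$ be the history up to and including the choice of $(v_k,c_k)$. Given $\mathcal F_k$, the variable $E_k$ is a unit exponential, and $(R_k,v_k')$ is an independent pair with the law in (A2). The customer's wait until assignment, in the original time units, is
$$D_k=(t_k-h_{c_k}(k))/\Lambda.$$

A *dispatch chain* is any process obeying (2) and (3) in which the vehicle is selected in an arbitrary $\mathcal F_k$-measurable way. MDPP is one such chain. Conditionally on $\mathcal F_k$, the future of a dispatch chain is again a dispatch chain.

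### 2.3. Transport benchmark and optimal prices

A *plan* is a matrix $f\ge0$ with $\sum_cf_{vc}=\mu_v$ and $\sum_vf_{vc}=\lambda_c$. By duality,
$$W:=\min_f f\cdot C=\max\{\mu\cdot\psi-\lambda\cdot\varphi:\ \psi_v\le\varphi_c+C_{vc}\}.$$
The fluid fleet requirement is $N^*=\Lambda(\tau+W)$.

A solvable linear program has a strictly complementary optimal pair (Goldman and Tucker, 1956). We may therefore fix optimal $f^*$ and $(\varphi^*,\psi^*)$ such that the reduced cost
$$r_{vc}=C_{vc}+\varphi_c^*-\psi_v^*\ge0$$
vanishes exactly when $f^*_{vc}>0$.

Call the connected components of the graph $\{f^*_{vc}>0\}$ *districts*, and number them $0,\dots,\delta$. Let $a(\cdot)$ denote the district of a node. Each district has equal $\lambda$-mass and $\mu$-mass. With $e_0,\dots,e_\delta$ the standard basis of $\mathbb R^{\delta+1}$, set
$$n_{vc}=e_{a(c)}-e_{a(v)},\qquad \mathcal H=\Big\{x:\sum_ax_a=0\Big\},$$
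$$\Omega=\{x\in\mathcal H:\ r_{vc}+n_{vc}\cdot x\ge0\text{ for all }v,c\}.$$

By complementary slackness, the optimal prices are, up to a common shift, exactly
$$\varphi_c=\varphi_c^*+x_{a(c)},\qquad \psi_v=\psi^*_v+x_{a(v)},\qquad x\in\Omega.\tag{4}$$
The polytope $\Omega$ is bounded and contains a neighbourhood of $0$ in $\mathcal H$, so it has dimension $\delta$. From now on, $(\varphi,\psi)$ denotes the random prices (4) with $x$ uniform on $\Omega$.

## 3. Performance guarantees

Write $\langle y_k\rangle_T=T^{-1}\sum_{k<T}\mathbb Ey_k$, and let $\langle y_k\rangle$ stand for any limit point as $T\to\infty$. The network is fixed throughout and satisfies (A1)–(A3).

**Definition 1 (Stability).** The system is *stable* if $\limsup_T\langle D_k\rangle_T<\infty$. It is *overloaded* if $\liminf_k\mathbb ED_k/k>0$.

**Theorem 1 (Dispatch cost and prices).** *Let $N,\Lambda,V$ vary in any way such that $\alpha/N\to\infty$. Then the following hold for MDPP, and for any dispatch chain started from the empty system.*

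*(i) The dispatch cost satisfies*
$$\Lambda\langle C_{v_kc_k}\rangle=\Lambda W+\frac{\delta+o(1)}V.$$
*If $\delta=0$, then eventually $0\le\langle C_{v_kc_k}\rangle-W\le e^{-\alpha/K}$.*

*(ii) For every node $c$ and every Lipschitz function $\Phi$ invariant under common shifts of its arguments,*
$$\big\langle\mathbf 1\{c_k=c\}\,\Phi(h(k)/\alpha)\big\rangle\to\lambda_c\,\mathbb E\Phi(\varphi).$$

**Theorem 2 (Fleet size).** *For each $\varepsilon>0$ there is $V_0$, depending only on $\varepsilon$ and the network, such that for all $V\ge V_0$, $N\ge1$ and $\Lambda>0$, MDPP is*

*(i) stable if $N>N^*+(\delta+\varepsilon)/V$, and*

*(ii) overloaded if $N<N^*+(\delta-\varepsilon)/V$.*

**Theorem 3 (Waiting time).** *Fix $\sigma>0$. If $\alpha/N\to\infty$ and $N\ge(1+\sigma)N^*$, then under MDPP*
$$\frac{\langle D_k\rangle}{V}\to\mathbb E\Big[\max_v\psi_v-\lambda\cdot\varphi\Big].$$

In a stable system, $\Lambda\langle C_{v_kc_k}\rangle$ is the mean number of vehicles on their way to a pickup. Thus $\delta/V$ counts wasted vehicles.

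Theorem 2 shows that every demand with $N^*<N$ is stabilized by a sufficiently large $V$. It also shows that, when $\delta\ge1$, every fixed large $V$ overloads some of these demands. For $\delta\ge1$ and a small spare fleet $N-N^*$, the transition occurs at $V\sim\delta/(N-N^*)$.

The proofs have three stages. We first show that $h/\alpha$ stays near the optimal prices, then identify its distribution there, and finally convert dispatch costs into waiting times.

### 3.1. Confinement near the optimal prices

Define the slacks and the duality gap of a dispatch chain by
$$w_{vc}=h_c+\alpha C_{vc}-s_v\ge0,\qquad U=\lambda\cdot h-\mu\cdot s+\alpha W.$$
The pair used in an assignment has zero slack. For every plan $f$,
$$f\cdot w=U+\alpha\,f\cdot r.\tag{5}$$
In particular $U=f^*\cdot w\ge0$, and $w_{vc}\le KU$ whenever $r_{vc}=0$. Every $c$ has a neighbour $v$ with $r_{vc}=0$, so
$$|h_c-h_{c'}|\le K(\alpha+U).\tag{6}$$

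Consider a block of $L$ consecutive assignments, indexed from $0$. Among its first $l$ assignments, let $A_{vc}(l)$ count those of type $(v,c)$, and let $A_v'(l)$ count those with release node $v$. Put $A_c=\sum_vA_{vc}$. Since the fleet is closed,
$$\Big|\sum_cA_{vc}(l)-A_v'(l)\Big|\le N.\tag{7}$$
The processes
$$\lambda_c\big(h_c(l)-h_c(0)\big)-A_c(l),\qquad A_v'(l)-\sum_cA_c(l)P_{cv}\tag{8}$$
are martingales whose increments have uniformly bounded conditional exponential moments.

Call the block *$\eta$-regular* if all these martingales stay in $[-\eta L,\eta L]$ for $l\le L$. By the exponential maximal inequality, a block is irregular with conditional probability at most $Ke^{-\gamma L}$, where $\gamma=\gamma(\eta)>0$.

**Lemma 1.** *For each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and the network, such that every $\eta$-regular block with $L\ge N/\eta$ has the following properties.*

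*(a) If $U_0\ge L$, then $U_L\le U_0-\eta L$.*

*(b) If $U_0\le\eta L$ and $L\le\alpha$, then every vehicle node is used in the block, every $s_v$ increases by at least $(1-\varepsilon)L$, and*
$$\sum_{l<L}(C_{v_lc_l}+\tau_{c_l})\le(W+\tau+\varepsilon)L.$$

**Proof.** Suppose that one of the assertions has counterexamples with $\eta\to0$. Then $L\to\infty$. Pass to a subsequence on which $w_{vc}(0)/L\to\bar w^0_{vc}\in[0,\infty]$ and $A_{vc}(\lfloor tL\rfloor)/L$ converges uniformly on $[0,1]$ to a Lipschitz function $\bar A_{vc}(t)$.

By regularity, the similarly scaled increments of $h$, $s$ and $U$ converge uniformly to the Lipschitz functions
$$\bar h_c=\bar A_c/\lambda_c,\qquad \bar s_v=\min_c(\bar w_{vc}^0+\bar h_c),\qquad \bar U=\lambda\cdot\bar h-\mu\cdot\bar s.$$
The scaled slacks converge to $\bar w_{vc}=\bar w^0_{vc}+\bar h_c-\bar s_v\ge0$.

In both cases $\bar U(1)\ge0$. In case (a), this is because the conclusion fails. In case (b), it is because $U_0/L\to0$ and $U\ge0$.

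At a time $t\in(0,1)$ where all the Lipschitz functions are differentiable, put $f=d\bar A/dt$, $y=d\bar h/dt$ and $z=d\bar s/dt$. These are nonnegative, and (7) and regularity give
$$\sum_vf_{vc}=\lambda_cy_c,\qquad \sum_cf_{vc}=\sum_c\lambda_cy_cP_{cv},\qquad \lambda\cdot y=1.\tag{9}$$

If $f_{vc}>0$, then $\bar w_{vc}(t)=0$. This is a minimum of $\bar w_{vc}$, so $z_v=y_c>0$. By (9), it follows that $z_v>0$ whenever $y_cP_{cv}>0$. Omitting terms with zero coefficient, we obtain
$$\sum_{c,v}\lambda_cP_{cv}y_c\log z_v=\sum_{v,c}f_{vc}\log z_v=\sum_{v,c}f_{vc}\log y_c=\sum_{c,v}\lambda_cP_{cv}y_c\log y_c.$$
Consequently,
$$\frac{d\bar U}{dt}=-\sum_{c,v}\lambda_cP_{cv}\Big[z_v-y_c-y_c\log\frac{z_v}{y_c}\Big],$$
where the bracket equals $z_v$ if $y_c=0$. Each bracket is nonnegative and vanishes only if $z_v=y_c$.

Since $\bar U(0)=0\le\bar U(1)$, we conclude that $\bar U\equiv0$. By (A3) and (9), all $y_c$ and $z_v$ equal $1$ for almost every $t$. At such a time, $f$ is a plan supported on $\{\bar w(t)=0\}$. Then (5) gives
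$$\big(U_{\lfloor tL\rfloor}+\alpha\,f\cdot r\big)/L\to0.$$

In case (a), this contradicts $U_0\ge L$ and $\bar U\equiv0$. In case (b), it gives $f\cdot r=0$. Thus $\bar A(1)$ is an optimal plan and $\bar s_v(1)=1$ for every $v$. All three conclusions of (b) then hold far along the sequence, which is a contradiction. ∎

The next lemma is an exponential drift estimate in the manner of Hajek (1982). What matters is that its exponent does not depend on $N$.

**Lemma 2.** *There is $\theta\in(0,1/4]$, depending only on the network, such that $G_k=e^{\theta U_k}$ satisfies*
$$\mathbb E[G_{k+l}\mid\mathcal F_k]\le e^{KN}\big(1+e^{-l/K}G_k\big)\qquad\text{for all }k,l\ge0.$$

**Proof.** Take $\eta$ from Lemma 1 with $\varepsilon=1$. Put $\gamma=\gamma(\eta)$, $\theta=\min\{\gamma/8,1/4\}$ and $L=L_0N$, where $L_0\ge1/\eta$ is a large integer.

Since $s$ is nondecreasing, $U_{l+1}-U_l\le E_l$. Moreover, $\mathbb Ee^{\theta'E_l}\le e^{2\theta'}$ for $0\le\theta'\le1/2$. If $U_k<L$, it follows that $\mathbb E[G_{k+L}\mid\mathcal F_k]\le e^{3\theta L}$. If $U_k\ge L$, Lemma 1(a) and Cauchy–Schwarz give
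$$\mathbb E[G_{k+L}\mid\mathcal F_k]\le\big(e^{-\theta\eta L}+Ke^{-\gamma L/2+2\theta L}\big)G_k.$$

For large $L_0$, the factor is at most $\min\{1/2,e^{-L/K}\}$. Iterate these bounds over complete blocks. A final incomplete block contributes a factor of at most $e^{2\theta L}$. ∎

For the empty initial system, $U_0\le\lambda\cdot h(0)+\alpha W$, and $\lambda\cdot h(0)$ is a sum of independent unit exponentials. Hence $\mathbb EG_0<\infty$.

For any dispatch chain with $\mathbb EG_0<\infty$, Jensen's inequality gives $\mathbb EU_l\le K(N+\mathbb EG_0)$ for all $l$. Together with (6)–(8), this yields
$$\mathbb E[h_c(T)-h_c(0)]\simeq T,\qquad \mathbb EA_c(T)\simeq\lambda_cT,\qquad \mathbb E\sum_cA_{vc}(T)\simeq\mu_vT.$$
Here $\simeq$ means equality up to $K(\alpha+N+\mathbb EG_0)$, uniformly in $T$. Put $S_k=\max_vs_v(k)$. Since $C_{vc}=r_{vc}+\psi_v^*-\varphi_c^*$, we obtain
$$\mathbb E\sum_{k<T}C_{v_kc_k}\simeq TW+\mathbb E\sum_{k<T}r_{v_kc_k},\qquad \mathbb E\sum_{k<T}R_k\simeq T\tau,\qquad \mathbb E[S_T-S_0]\simeq T.\tag{10}$$

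### 3.2. The distribution of prices

Let $\bar e_c=\sum_vP_{cv}e_{a(v)}$, and define
$$B=\sum_c\lambda_c(e_{a(c)}-\bar e_c)e_{a(c)}^\top,\qquad \Sigma_c=\sum_vP_{cv}\,n_{vc}n_{vc}^\top.$$
Because every district is balanced, $B$ has zero row and column sums, and
$$B+B^\top=\sum_c\lambda_c\Sigma_c.\tag{11}$$
By (A3), this matrix is positive definite on $\mathcal H$. Let $M$ be the inverse of $B$ on $\mathcal H$, extended by zero on constant vectors. Then $x\cdot Mx>0$ for all nonzero $x\in\mathcal H$.

We correct the HOL arrival times by the positions of the vehicles:
$$Y=\sum_c\lambda_c(h_c-\alpha\varphi_c^*)(e_{a(c)}-\bar e_c)+\sum_{i=1}^Ne_{a(v(i))},\qquad X=\frac{MY}{\alpha}.$$
By (3),
$$X_{k+1}-X_k=\frac{M(n_{v_kc_k}+\xi_k)}{\alpha},\tag{12}$$
where
$$\xi_k=(E_k-1)(e_{a(c_k)}-\bar e_{c_k})+(e_{a(v_k')}-\bar e_{c_k}).$$
Given $\mathcal F_k$, the two terms of $\xi_k$ are independent and centred, and their covariances add up to $\Sigma_{c_k}$. Thus $X$ has no drift except when a vehicle is dispatched across districts, whichever vehicle is selected.

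Next, observe that
$$w_{vc}=(h_c-\alpha\varphi_c^*)-(s_v-\alpha\psi_v^*)+\alpha r_{vc}.$$
Since $w_{vc}\le KU$ on edges with $r_{vc}=0$, all the parenthesized quantities belonging to district $a$ lie within $KU$ of one number $u_a$. Hence $|Y-Bu|\le K(N+U)$, and
$$\big|w_{vc}/\alpha-(r_{vc}+n_{vc}\cdot X)\big|\le K(N+U)/\alpha.\tag{13}$$
Because $w\ge0$ and $0$ is interior to $\Omega$, this also gives $\operatorname{dist}(X,\Omega)\le K(N+U)/\alpha$.

The limiting distribution of $X$ will satisfy the equation in the following lemma.

**Lemma 3.** *Let $\Omega=\{x\in\mathbb R^\delta:r_j+n_j\cdot x\ge0\text{ for all }j\}$ be a bounded polytope, with $\delta\ge1$ and all $r_j>0$. Let $x\cdot Mx>0$ for $x\ne0$. Suppose that $\pi$ and $\nu_j$ are finite nonnegative measures on $\Omega$ and on $\Omega_j=\Omega\cap\{r_j+n_j\cdot x=0\}$, respectively, and that*
$$\int\operatorname{tr}(M\nabla^2g)\,d\pi+\sum_j\int\nabla g\cdot Mn_j\,d\nu_j=0\qquad\text{for all }g\in C_c^\infty(\mathbb R^\delta).\tag{14}$$
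*Then $\pi$ is a multiple of Lebesgue measure on $\Omega$, and $\sum_jr_j\nu_j(\Omega_j)=\delta\,\pi(\Omega)$.*

**Proof.** Under a linear change of variables $x=Qx'$, the data become $Q^\top n_j$ and $Q^{-1}MQ^{-\top}$. We may therefore assume $M+M^\top=2I$. With $\nu=\sum_jn_j\nu_j$, equation (14) reads
$$\Delta\pi=\operatorname{div}(M\nu)$$
in the sense of distributions. By Weyl's lemma, $\pi$ has a smooth harmonic density $p\ge0$ in the interior of $\Omega$.

*Step 1: the boundary condition.* Work in a small ball centred at a relative interior point of a facet. Choose orthonormal coordinates in which $\Omega$ is locally $\{x_1\ge0\}$. In this ball, $\nu=e_1\varsigma$ for a measure $\varsigma$ on $\{x_1=0\}$. Write $Me_1=e_1+d$ with $d\perp e_1$, so that $M^\top e_1=e_1-d$.

If $\pi^\sharp$ is the mirror image of $\pi$ in the facet, then
$$\Delta\pi=(\partial_1+d\cdot\nabla)\varsigma,\qquad \Delta\pi^\sharp=(-\partial_1+d\cdot\nabla)\varsigma.$$
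Therefore
$$q=(\partial_1-d\cdot\nabla)\pi+(\partial_1+d\cdot\nabla)\pi^\sharp$$
is harmonic and odd in $x_1$. In particular, it is smooth and vanishes on the facet.

On $\{x_1>0\}$ we have $q=(e_1-d)\cdot\nabla p$. Integration along the transversal direction $e_1-d$ shows that $p$ is smooth up to the facet. There it satisfies $e_1\cdot M\nabla p=0$.

*Step 2: $p$ is constant.* Let $\mathcal S$ be the union of the faces of codimension at least two. Let $\omega$ be a Lipschitz function vanishing near $\mathcal S$. Integrate $\operatorname{div}(M\nabla p)=0$ against the classical logarithmic test function $\omega^2/(1+p)$. The boundary terms vanish by Step 1, and Cauchy–Schwarz gives
$$\int_\Omega\omega^2|\nabla\log(1+p)|^2\le4\|M\|^2\int_\Omega|\nabla\omega|^2.$$

If $\mathcal S$ is empty, take $\omega=1$. Otherwise, take $\log(\operatorname{dist}(x,\mathcal S)/t^2)/\log(1/t)$, truncated to $[0,1]$. The $u$-neighbourhood of $\mathcal S$ has volume $O(u^2)$, so the right side is $O(1/\log(1/t))$. Letting $t\downarrow0$ shows that $p$ is constant.

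*Step 3: there is no further boundary mass.* Let $\pi_0$ be $p$ times Lebesgue measure on $\Omega$. The pair $(\pi_0,\nabla\pi_0)$ solves the distributional equation, so we may subtract it. What remains of $\pi$ is a nonnegative measure on the boundary. On the relative interior of each facet, what remains of $\nu$ is a signed measure times the normal. On $\mathcal S$, the measures $\nu_j$ are unchanged.

We show that the remainder vanishes, treating the proper faces $F$ in decreasing order of dimension. Near a relative interior point $x_0$ of $F$, the remainder is supported on $F$ by induction.

The normals $n_j$ active at $x_0$ satisfy $n_j\cdot x_0=-r_j<0$. Hence $0$ is not in their convex hull. If $\Pi$ is the orthogonal projection on their span, then $\Pi M$ is injective on that span. So $0$ is not in the convex hull of the vectors $\Pi Mn_j$ either. By separation, the span contains a vector $u$ with $u\cdot Mn_j>0$ for all active $j$.

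The function $\ell(x)=u\cdot(x-x_0)$ vanishes on $F$. Let $\chi\ge0$ be smooth and supported near $x_0$. On $F$, the function $\chi\ell^2$ has gradient $0$ and Laplacian $2\chi|u|^2$. Testing with it shows that the remainder of $\pi$ vanishes near $x_0$.

On $F$, the function $\chi\ell$ has gradient $\chi u$. If $F$ is a facet, testing with it shows that the remaining signed measure annihilates every $\chi$, and so vanishes. If $F\subset\mathcal S$, it gives
$$\sum_{j\text{ active}}(u\cdot Mn_j)\int\chi\,d\nu_j=0,$$
so each $\nu_j$ vanishes near $x_0$.

Thus $\pi=\pi_0$ and $\nu=\nabla\pi$. Since $r_j=-n_j\cdot x$ on $\Omega_j$,
$$\sum_jr_j\nu_j(\Omega_j)=-\int x\cdot d\nu=\int\operatorname{div}x\,d\pi=\delta\,\pi(\Omega).\qquad∎$$

**Lemma 4.** *Consider any sequence of dispatch chains and horizons $T$ with $\alpha/N\to\infty$ and $T\ge\alpha^3\,\mathbb EG_0$. Then $\alpha\langle r_{v_kc_k}\rangle_T\to\delta$. Moreover, for every $c$ and every Lipschitz $g$,*
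$$\langle\mathbf 1\{c_k=c\}g(X_k)\rangle_T\to\lambda_c\,\mathbb Eg(x),$$
*where $x$ is uniform on $\Omega$. If $\delta=0$, then eventually $\langle r_{v_kc_k}\rangle_T\le e^{-\alpha/K}$.*

**Proof.** By Lemma 2, eventually $\langle G_k\rangle_T\le2e^{KN}$. Hence $\langle U_k\rangle_T\le KN$ and, for each fixed $\beta>0$,
$$\langle\mathbf 1\{N+U_k>\beta\alpha\}\rangle_T\le e^{KN-\theta\beta\alpha}=o(1/\alpha).\tag{15}$$
If $\delta=0$, then (13) shows that a pair with $r_{vc}>0$ can be used only when $N+U\ge\alpha/K$. The cost assertions for $\delta=0$ follow.

*Step 1: limit measures.* Define measures on $\mathcal H$ by
$$\pi_c=\langle\mathbf 1\{c_k=c,\ X_k\in\cdot\,\}\rangle_T,\qquad \nu_{vc}=\alpha\langle\mathbf 1\{(v_k,c_k)=(v,c),\ X_k\in\cdot\,\}\rangle_T,$$
the latter only for pairs with $r_{vc}>0$. Let $\Gamma\ge1$ be their combined mass. We do not yet know that $\Gamma$ is bounded.

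All slacks are nonnegative, and the pair used has zero slack. So (13) and (15) show that, up to mass $o(1)$, the measure $\pi_c$ lies in any given neighbourhood of $\Omega$. Likewise, $\nu_{vc}$ lies in any given neighbourhood of $\Omega_{vc}=\Omega\cap\{r_{vc}+n_{vc}\cdot x=0\}$, and has mass $o(1)$ if this set is empty.

Along a subsequence, $\pi_c/\Gamma$ and $\nu_{vc}/\Gamma$ therefore converge weakly to measures $\pi_c^\infty$ and $\nu_{vc}^\infty$ on these sets, of combined mass $1$. Put $\pi^\infty=\sum_c\pi_c^\infty$.

*Step 2: the node served is asymptotically independent of $X$.* Fix $c,c'$ and put
$$J=h_c-h_{c'}-\alpha\big(\varphi_c^*-\varphi_{c'}^*+X_{a(c)}-X_{a(c')}\big).$$
Subtracting two instances of (13) gives $|J|\le K(N+U)$. By (3) and (12),
$$\mathbb E[J_{k+1}-J_k\mid\mathcal F_k]=\frac{\mathbf 1\{c_k=c\}}{\lambda_c}-\frac{\mathbf 1\{c_k=c'\}}{\lambda_{c'}}+O(\mathbf 1\{r_{v_kc_k}>0\}).$$

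For $g\in C_c^\infty(\mathcal H)$, telescope $g(X_k)J_k$. We have $|g(X_{k+1})-g(X_k)|\le K(1+E_k)/\alpha$ and $|J_{k+1}|\le K(N+U_k+E_k)$. Hence
$$\Big|\frac1{\lambda_c}\int g\,d\pi_c-\frac1{\lambda_{c'}}\int g\,d\pi_{c'}\Big|\le K\Big(\frac{N+\Gamma}\alpha+\frac{N+\mathbb EG_0}T\Big)=o(\Gamma).$$
Thus $\pi_c^\infty=\lambda_c\pi^\infty$. If $\delta=0$, then $\Gamma\to1$ and the proof is complete.

*Step 3: the stationary equation.* Taylor's formula and (12) give
$$\begin{aligned}\alpha^2\,\mathbb E[g(X_{k+1})-g(X_k)\mid\mathcal F_k]={}&\alpha\nabla g(X_k)\cdot Mn_{v_kc_k}+\tfrac12\operatorname{tr}\big(M\Sigma_{c_k}M^\top\nabla^2g(X_k)\big)\\&+O(\mathbf 1\{r_{v_kc_k}>0\})+O(1/\alpha).\end{aligned}$$
Take expectations, average over $k<T$ and divide by $\Gamma$. The left side is $O(\alpha^2/T)$, and the error terms are $O(1/\alpha)$. By Step 2, the limiting second-order coefficient is
$$\tfrac12M\Big(\sum_c\lambda_c\Sigma_c\Big)M^\top=\tfrac12M(B+B^\top)M^\top=\tfrac12(M+M^\top),$$
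where we used (11). The limit measures therefore satisfy (14) on $\mathcal H$.

By Lemma 3, $\pi^\infty$ is a multiple of Lebesgue measure on $\Omega$, and
$$\sum r_{vc}\nu^\infty_{vc}(\Omega)=\delta\,\pi^\infty(\Omega).$$
Since the combined mass is $1$, this forces $\pi^\infty(\Omega)>0$. Hence $\Gamma\to1/\pi^\infty(\Omega)<\infty$, and
$$\alpha\langle r_{v_kc_k}\rangle_T=\sum r_{vc}\nu_{vc}(\mathcal H)\to\delta.$$

The limits do not depend on the subsequence. Finally, $\langle\operatorname{dist}(X_k,\Omega)\rangle_T\le KN/\alpha\to0$, so the weak convergence of $\pi_c$ extends to Lipschitz functions. ∎

**Proof of Theorem 1.** For each system, choose $T\ge\alpha^3\mathbb EG_0$ so large that the averages approximate the given limit points as closely as needed. Part (i) follows from Lemma 4, (10) and $\Lambda/\alpha=1/V$.

By the bound on $J$, the vector $h/\alpha$ differs from $(\varphi_c^*+X_{a(c)})_c$ by a common shift and an error of at most $K(N+U)/\alpha$. The average of this error tends to zero. So part (ii) also follows from Lemma 4. ∎

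### 3.3. From dispatch costs to waiting times

We return to MDPP, whose assignment times are given by (1). Define
$$Z_k=\frac1N\sum_i\rho_i(k)-S_k,\qquad \zeta_k=\frac\Lambda N(C_{v_kc_k}+R_k)-(S_{k+1}-S_k).$$
Note that $Z_0\le0$.

If the selected vehicle is assigned immediately on release, then $Z_{k+1}=Z_k+\zeta_k$. Otherwise its idle time, divided by $N$, is added. In that case $t_k=s_{v_k}(k)\le S_k$. Since all release times before and after assignment $k$ are at most $t_k+\Lambda b$, we obtain
$$Z_k+\zeta_k\le Z_{k+1}\le\max\{Z_k+\zeta_k,\ \Lambda b\}.\tag{16}$$
Similarly, (1) and (2) give
$$Z_k-\Lambda b\le t_k-S_k\le Z_k^+,\qquad 0\le S_k-h_{c_k}(k)\le\alpha b.\tag{17}$$

We also have $\zeta_k\le\Lambda b/N$ and $0\le S_{k+1}-S_k\le KE_k$. The next lemma bounds recursions of this form.

**Lemma 5.** *Let $z_q,g_q\ge0$ be adapted to a filtration $(\mathcal G_q)$, with $z_0=0$ and $\mathbb Eg_0<\infty$. Suppose that there are random variables $\Xi_q$ and positive constants $\kappa,\beta,\beta',d$, with $\beta\ge4\beta'd$, such that*
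$$z_{q+1}\le\max\{z_q+\Xi_q,\kappa\},\qquad \Xi_q\le\kappa,\qquad \mathbb E\Xi_q^2\le\kappa^2,$$
$$\mathbb E[\Xi_q\mid\mathcal G_q]\le-\beta+\beta'g_q,\qquad \mathbb E[g_{q+1}\mid\mathcal G_q]\le g_q/2+d.$$
*Then $\limsup_T\langle z_q\rangle_T\le2\kappa^2/\beta+2\kappa$.*

**Proof.** We have $z_{q+1}^2\le(z_q+\Xi_q)^2+\kappa^2$ and $z_{q+1}\le z_q+\kappa$. Hence
$$\mathbb Ez_{q+1}^2\le\mathbb Ez_q^2-2\beta\,\mathbb Ez_q+2\beta'\,\mathbb Ez_qg_q+2\kappa^2,$$
$$\mathbb Ez_{q+1}g_{q+1}\le\tfrac12\mathbb Ez_qg_q+d\,\mathbb Ez_q+\kappa\,\mathbb Eg_{q+1}.$$
So the increment of $\mathbb E[z_q^2+4\beta'z_qg_q]$ is at most
$$-\beta\,\mathbb Ez_q+2\kappa^2+4\beta'\kappa\,\mathbb Eg_{q+1}.$$
Sum over $q$ and use $\limsup_q\mathbb Eg_q\le2d$. ∎

We apply Lemma 5 to blocks of a length $L$ to be chosen, with
$$z_q=Z_{qL}^+,\qquad g_q=G_{qL},\qquad \Xi_q=\sum_{qL\le k<(q+1)L}\zeta_k.\tag{18}$$
By (16), its first three conditions hold with $\kappa=\Lambda b+KL(1+\Lambda/N)$. Moreover, $Z_k^+\le z_q+\kappa$ throughout block $q$. By Lemma 2, its last condition holds with $d=e^{KN}$ once $L/N$ is large enough. Only the drift of $\Xi_q$ remains to be checked.

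**Proof of Theorem 2.** In this proof, $K'$ denotes constants that may depend on $N,\Lambda,V$, but not on $k$ or $L$.

Suppose first that $\Lambda b\le N/2$. Then $N-N^*\ge1/2$, so the hypothesis of (ii) cannot hold when $V\ge2\delta$. Applying (10) conditionally gives $\mathbb E[\Xi_q\mid\mathcal F_{qL}]\le-L/2+K'g_q$. Lemma 5 applies for large $L$, and (17) gives stability.

Now suppose that $\Lambda b>N/2$. Then $\alpha/N>V/(2b)$. By Lemma 4, there is $V_0$ such that for all $V\ge V_0$, all such $N$ and $\Lambda$, and all $k$ and $L$,
$$\Big|\mathbb E\Big[\sum_{l=k}^{k+L-1}r_{v_lc_l}\,\Big|\,\mathcal F_k\Big]-\frac{\delta L}\alpha\Big|\le\frac{\varepsilon L}\alpha+K\alpha^3G_k.$$
Indeed, this is trivial if $L<\alpha^3G_k$. A sequence of violations with $L\ge\alpha^3G_k$ and $V\to\infty$ would contradict Lemma 4 for the conditioned chains.

Combining this bound with (10) gives
$$\Big|\mathbb E\Big[\sum_{l=k}^{k+L-1}\zeta_l\,\Big|\,\mathcal F_k\Big]+\frac LN\Big(N-N^*-\frac\delta V\Big)\Big|\le\frac{\varepsilon L}{NV}+K'G_k.\tag{19}$$

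Under the hypothesis of (i), the drift condition of Lemma 5 holds with $\beta$ proportional to $L$ and $\beta'=K'$. Take $L$ large and use (17) to obtain stability.

Under the hypothesis of (ii), inequality (19) with $k=0$ and the lower bound in (16) show that $\mathbb EZ_L$ grows linearly in $L$. By (17), so does $\mathbb ED_L$. ∎

An overloaded system also fails the time-average stability criterion of Li et al. (2021). By (16) and (17), $D_k\le K'(k+1)$ and $\mathbb Et_k\le K'(k+1)$. So, with probability bounded away from zero, some customer completes a wait of order $k$ by time $O(k)$. On that event, the integral of the HOL waiting time at the customer's node is at least of order $k^2$.

**Proof of Theorem 3.** Here $\Lambda/N\le1/((1+\sigma)(\tau+W))$. Choose $\varepsilon>0$ with
$$\frac{\tau+W+\varepsilon}{(1+\sigma)(\tau+W)}\le1-3\varepsilon,$$
and take the corresponding $\eta$ from Lemma 1. Let $L=\lceil\sqrt{N\alpha}\,\rceil$, so that $L/N\to\infty$ and $L/\alpha\to0$. Call a block *good* if it is $\eta$-regular and starts with $U\le\eta L$.

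In computing the conditional mean of $\Xi_q$, we may replace each $R_k$ by $\tau_{c_k}$. The resulting sum is always at most $KL$. On a good block it is at most $-2\varepsilon L$, by Lemma 1(b). Hence, eventually,
$$\mathbb E[\Xi_q\mid\mathcal F_{qL}]\le-\varepsilon L+KLe^{-\theta\eta L}g_q.$$
Since $e^{KN-\theta\eta L}\to0$, Lemma 5 applies with $\kappa=KL$. Together with (17), it gives
$$\langle(t_k-S_k)^+\rangle\le KL=o(\alpha).$$

For the opposite bound, suppose the block starting at $k$ is good. Every vehicle node is used in it, so $t_{k+L}\ge S_k$ by (1). In all cases $S_l-t_l\le\alpha b$. Therefore
$$\mathbb E(S_{k+L}-t_{k+L})^+\le\mathbb E(S_{k+L}-S_k)+\alpha b\,\mathbb P(\text{the block is not good}).$$
The first term is at most $KL$. By Lemma 2, the upper limit of the probability as $k\to\infty$ is at most $Ke^{-\gamma L}+e^{KN-\theta\eta L}=o(1)$. Thus $\langle|t_k-S_k|\rangle=o(\alpha)$.

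It follows that $D_k/V$ differs from $(S_k-h_{c_k}(k))/\alpha$ by a term whose average is $o(1)$. By (13),
$$\frac{S-h_c}\alpha=\max_v\Big(C_{vc}-\frac{w_{vc}}\alpha\Big)=\max_v\big(\psi_v^*+X_{a(v)}\big)-\varphi_c^*-X_{a(c)}+O\Big(\frac{N+U}\alpha\Big).$$
The main term is a Lipschitz function of $X$. Apply Lemma 4 and sum over $c$. ∎

## 4. Illustrative examples

In these examples, both kinds of node are zones, $C_{cc}=0$, and $C_{vc}>0$ for $v\ne c$. Assumptions (A1)–(A3) remain in force.

**Balanced demand.** Suppose there are $m$ zones and $\mu=\lambda$, as happens with a symmetric trip table. The only optimal plan is diagonal, so $W=0$ and $\delta=m-1$. The fluid model needs no empty travel, yet MDPP needs $(m-1+o(1))/V$ extra vehicles, whatever the distances are. The first-order loss therefore grows with the number of zones into which the operator divides the city.

Suppose further that all off-diagonal dispatch times equal $\ell$. The optimal prices satisfy $\psi=\varphi$ and $\max\varphi-\min\varphi\le\ell$. Under the uniform law, each zone is equally likely to have the highest price, and the other prices lie below it by independent uniform amounts in $[0,\ell]$. In the regime of Theorem 3, the mean wait is therefore asymptotic to $V\ell(m-1)/(2m)$.

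**A tree network.** Let $C$ be the path distance on a tree of zones. Some optimal plan leaves the common mass $\min\{\lambda_c,\mu_c\}>0$ in place, so optimal prices satisfy $\psi=\varphi$. The dual objective is then a sum over links of the net passenger flow times the price difference. A link with nonzero net flow fixes that difference, while a link with zero net flow leaves it free in an interval. Hence $\delta$ is the number of links whose passenger flows in the two directions are equal.

**An exact check.** Take one vehicle and two zones at distance $\ell$, with $\lambda_c=P_{cv}=1/2$. After the first assignment, $y=h_1-h_2$ is a Markov chain with exponential jumps of mean $2$. A jump is upward with probability
$$u(y)=\begin{cases}1,&y<-\alpha\ell,\\ 1/2,&|y|<\alpha\ell,\\ 0,&y>\alpha\ell.\end{cases}$$
Consider the density
$$p(y)=\frac{\exp\{-(|y|-\alpha\ell)^+/2\}}{2\alpha\ell+4}.$$
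It satisfies $(pe^{y/2})'=upe^{y/2}$. Under $p$, the probability of crossing a level $x$ upward is thus
$$\int_{-\infty}^xp(y)u(y)e^{-(x-y)/2}\,dy=p(x).$$
By symmetry, the downward crossing probability is the same. So $p$ is the stationary density of this irreducible chain.

An empty trip occurs with probability $\tfrac12\mathbb P(|y|>\alpha\ell)=1/(\alpha\ell+2)$. In stationarity, therefore,
$$\Lambda\,\mathbb EC_{v_kc_k}=\frac1{V+2/(\Lambda\ell)}.$$
This agrees with Theorem 1(i) for $\delta=1$. The law of $y/\alpha$ tends to the uniform law on $[-\ell,\ell]$, in agreement with Theorem 1(ii).

## 5. Conclusion and outlook

Under (A1)–(A3), MDPP approaches the capacity of a closed fleet as $V$ grows, without forecasts, destination information or rebalancing. Its waiting times locate the optimal prices and then spread uniformly over them. The empty trips that keep them within this set occupy $(\delta+o(1))/V$ vehicles. When the prices are unique up to a shift, the excess dispatch cost is exponentially small.

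The results have three limitations. First, $V_0$ comes from compactness arguments and is not explicit. The theorems therefore make no numerical claim for the values $V\le1$ used in the simulations of Li et al. (2021). Second, the estimates are uniform in fleet size and demand volume, but not in the network. In particular, they do not describe the crossover that occurs when the demand imbalance shrinks as $V$ grows. Third, (A2) excludes models in which a vehicle's charge after a trip depends on its charge before dispatch. In such models an assignment also changes the future value of the vehicle, and the capacity of MDPP remains to be determined.
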